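# Exact Amplification of Demand Shocks in Two-Stage Stochastic Cournot-Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage stochastic variational inequality (SVI) for Cournot competition among $J$ agents has been used to account for the stability of market shares during oil shocks. We determine all changes of equilibrium production that a demand shock with values in a given interval can cause in this model. They are described by explicit inequalities, which are necessary for all costs and distributions and are sufficient already with two random factors. As a consequence, the best bound on the change of an agent's production per unit of shock is $K_J$, where $K_1=\frac12$, $K_2=\frac34$, $K_3=1$ and $K_{J+1}=\frac12K_J+K_{J-1}$ for $J\ge3$. This constant grows like $((1+\sqrt{17})/4)^J$, whereas without uncertainty the bound is $\frac12$. We also find the exact constant for market shares, and show that a uniform increase of demand can lower total production if and only if $J\ge9$. When the agents have equal supply costs, the production constant stays below one for every $J$.

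## 1. Introduction

We study how a stochastic Cournot-Nash equilibrium responds to a demand shock. In the model of Jiang, Shi, Wang and Chen [10], each of $J$ agents fixes a production quantity before the market is observed, and afterwards decides how much of it to supply. Those authors observe that the market shares of oil producers move smoothly even during oil shocks, and they propose the model as an account of this stability. We ask whether the model implies such stability. With costs held fixed, which changes in production and market share can a shock of a given size cause?

Two-stage SVIs were introduced by Chen, Pong and Wets [2] and by Rockafellar and Wets [13]. Chen, Sun and Xu [4] analyzed their discrete approximation under strong monotonicity, and Jiang, Chen and Chen [9] studied perturbations of the distribution. Chen, Shi and Wang [3] extended the oil model and gave a perturbation bound for its second stage at fixed production. Chen and Xiang [5] bounded perturbations of P-matrix complementarity problems, and Parise and Ozdaglar [12] derived local sensitivity formulas for constrained games. The constants in these results depend on the data of the instance, so they do not say what the model itself excludes.

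Our worst-case viewpoint follows Harks and von Falkenhausen [7], who bounded the loss of profit caused by a price shock in the multimarket model of Bulow, Geanakoplos and Klemperer [1]. There a firm's cost depends on the sum of its sales, and a positive shock never lowers its production [7, Lemma 4.3]. Here the production cost depends on the largest sale over all scenarios, and this monotonicity fails. Reversed comparative statics are known for taxes on several goods [8] and for price caps under uncertainty [6]. Two further precedents are the weight-independent bounds for least squares problems [14] and the Fibonacci growth in Braess's paradox [11]. We know of no earlier description of the possible responses in the present model, or of its best Lipschitz constant.

The paper makes four contributions.

- We characterize the production changes that shocks with values in $[\alpha,\beta]$ can cause (Theorem 3.1). The result is global and needs no strict complementarity.
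- We compute the best Lipschitz constants for production, price and market share (Theorem 4.1). With 15 agents, a shock of 2.1% of total production can replace every producer.
- We find the least numbers of agents for which higher demand can lower production (Theorem 4.2).
- We give a condition on supply costs that ensures stability for all $J$ (Theorem 5.1). For $\nu$ equally likely scenarios and a constant demand slope, we show that the worst amplification is $\nu^{1/2-o(1)}$ (Theorem 5.2).

Section 2 states the model, and Section 3 characterizes the responses. Section 4 derives the exact constants. Section 5 treats restricted forms of uncertainty, including that of the oil application. Section 6 concludes, and two longer proofs are placed in the Appendix.

## 2. Two-stage stochastic Cournot-Nash game with a demand shock

Agent $j\in\mathcal J=\{1,\dots,J\}$ produces $x_j\ge0$ at cost $\frac12c_jx_j^2+a_jx_j$. After observing $\xi$, it supplies $y_j(\xi)\in[0,x_j]$ at unit cost $h_j(\xi)$. The price is $p_0(\xi)-\gamma(\xi)T(\xi)$, where $T=\sum_jy_j$. Put $p_j=p_0-h_j$. The equilibrium conditions of [10] are

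$$
\begin{aligned}
0\le x_j\ &\perp\ c_jx_j+a_j-\mathbb E[\lambda_j]\ge0,\\
0\le y_j\ &\perp\ \gamma(T+y_j)-p_j+\lambda_j\ge0\quad\text{a.s.},\\
0\le\lambda_j\ &\perp\ x_j-y_j+\epsilon\lambda_j\ge0\quad\text{a.s.},
\end{aligned}
\tag{2.1}
$$

for $j\in\mathcal J$, with $y$ measurable and $\lambda$ integrable. The game corresponds to $\epsilon=0$, and $\epsilon>0$ is the regularization of [10]. Each agent takes the others' supply functions as given.

A *market* is a choice of these data such that $c_j,a_j>0$, the functions $p_0,h_j,\gamma$ are integrable, and $\gamma$ is bounded below by a positive constant. Only the differences $p_j$ enter (2.1). In our finite examples, prices and supply costs can therefore be made positive by adding one constant to $p_0$ and to every $h_j$. **All examples and sharpness statements refer to $\epsilon=0$.**

Write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, and let $\operatorname{mid}$ denote the median of three numbers. The following facts are essentially contained in [3, 10].

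**Proposition 2.1.** *Let $\epsilon=0$ and $x\ge0$. The second stage of (2.1) is solved by*

$$
y_j=\operatorname{mid}(0,\ p_j/\gamma-T,\ x_j),\qquad \lambda_j=\big(p_j-\gamma(T+x_j)\big)^+ . \tag{2.2}
$$

*The vector $y$ is unique, and so is $\lambda_j$ if $x_j>0$. The full system (2.1) has a solution.*

*Proof.* For given $T$, the last two lines of (2.1) say that $y_j$ is the projection of $p_j/\gamma-T$ onto $[0,x_j]$. They determine $\lambda_j$ when $x_j>0$. The projections are nonincreasing in $T$, so $T=\sum_jy_j$ has a unique root, which is 1-Lipschitz in $x$ for the $l_1$-norm. Hence $x\mapsto((\mathbb E[\lambda_j]-a_j)^+/c_j)_j$ is a continuous self-map of the box $\prod_j[0,\mathbb E[p_j^+]/c_j]$. A fixed point of this map solves (2.1). ∎

A *shock* is a bounded measurable function $f(\xi)$. It replaces $p_0$ by $p_0+\gamma f$, so it shifts the demand curve of scenario $\xi$ by $f(\xi)$ units of the commodity. The shock is *uniform* if $f$ is constant. When $\gamma$ is constant as well, a uniform shock is a tax or subsidy per unit sold.

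Let $(x,y,\lambda)$ and $(x',y',\lambda')$ solve (2.1) before and after the shock, with the same $\epsilon$. We use the notation

$$
u=x'-x,\qquad v=y'-y,\qquad \mu=\frac{\lambda'-\lambda}{\gamma},\qquad R=f-\sum_jv_j .
$$

The price changes by $\gamma R$. Total production is $X=\sum_jx_j$, and the vector of market shares is $s=x/X$.

## 3. Structure of the equilibrium response

In this section we determine the set of all possible vectors $u$.

**Definition 3.1.** Let $\alpha\le\beta$. A vector $u\in\mathbb R^J$ is *admissible for $[\alpha,\beta]$* if its nonzero components can be numbered $u_1,\dots,u_n$ so that

$$
\begin{aligned}
2u_k&<\beta+\sum_{j<k}u_j^- &&\text{if } u_k>0,\\
2u_k&>\alpha-\sum_{j<k}u_j^+ &&\text{if } u_k<0 .
\end{aligned}
\tag{3.1}
$$

Thus an agent can expand by less than half of the room created by the shock and by the contractions of earlier agents. A component that is allowed at one position stays allowed later, so admissibility can be tested greedily.

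**Theorem 3.1.** *Let $\alpha\le\beta$.*

*(i) For every market, every $\epsilon\ge0$ and every shock with values in $[\alpha,\beta]$, the vector $u$ is admissible for $[\alpha,\beta]$.*

*(ii) Let $x,x'\ge0$ be such that $u=x'-x$ is admissible for $[\alpha,\beta]$, and $x_j=0$ whenever $u_j=0$. Then, in some market with at most $J$ scenarios, a shock with values in $[\alpha,\beta]$ moves the equilibrium from $x$ to $x'$. One can take $\gamma\equiv1$ and $h_j=\bar h_j+\hat h_j\zeta(\xi)$, with constants $\bar h_j,\hat h_j$ and one scalar random variable $\zeta$.*

The choice $x=u^-$ is always allowed in (ii), so the admissible vectors are exactly the possible responses. The only random factors needed are $p_0$ and $\zeta$. For $\alpha=\beta=0$, part (i) shows that the equilibrium production is unique.

The proof uses three lemmas.

**Lemma 3.1.** *For each $j$ we have $\mathbb E[\gamma u_j\mu_j]\ge c_ju_j^2$, and the following hold almost surely.*

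*(a) $u_j\mu_j\le v_j(R-v_j)$.*

*(b) If $u_j\mu_j>0$, then $u_j,v_j,R$ have the same sign and $|u_j|\le|v_j|<|R|$.*

*(c) If $R\ge0$, then $v_j\ge-u_j^-$.*

*Proof.* Two complementary pairs $(z,w)$ and $(z',w')$ satisfy $(z'-z)(w'-w)\le0$. Applied to the first line of (2.1), this gives the first claim. Applied to the other two lines, it gives

$$
v_j(R-v_j-\mu_j)\ge0,\qquad \mu_j(v_j-u_j)\ge\epsilon\gamma\mu_j^2\ge0 . \tag{3.2}
$$

Hence $u_j\mu_j\le v_j\mu_j\le v_j(R-v_j)$, which is (a).

If $u_j,\mu_j>0$, then (3.2) gives $v_j\ge u_j>0$ and then $R\ge v_j+\mu_j>v_j$. The negative case is symmetric, which proves (b).

If $R\ge0>v_j$, then $\mu_j\ge R-v_j>0$, so $v_j\ge u_j$. This proves (c). ∎

The next lemma is the main step. We apply monotonicity to a subset of the agents and then pass to a single scenario. This removes the costs and the probabilities from the estimate.

**Lemma 3.2.** *Let $\alpha\le f\le\beta$, and let $B$ be a nonempty subset of $\operatorname{supp}u$. Then some $i\in B$ satisfies*

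$$
0<2u_i<\beta+\sum_{j\notin B}u_j^-\qquad\text{or}\qquad 0>2u_i>\alpha-\sum_{j\notin B}u_j^+ .
$$

*Proof.* We have $\mathbb E[\gamma\sum_{j\in B}u_j\mu_j]\ge\sum_{j\in B}c_ju_j^2>0$. So there is a scenario in which (a)–(c) hold and $\sum_{j\in B}u_j\mu_j>0$. Fix this scenario, and choose $i\in B$ with $u_i\mu_i>0$.

Suppose that $u_i>0$, and put $M=\beta+\sum_{j\notin B}u_j^-$. By (b), $0<u_i\le v_i<R$. By (c),

$$
\sum_{j\in B}v_j=f-R-\sum_{j\notin B}v_j\le M-R .
$$

Summing (a) over $B$, we obtain

$$
0<\sum_{j\in B}u_j\mu_j\le R\sum_{j\in B}v_j-v_i^2\le R(M-R)-u_i^2 .
$$

Therefore $M>R>0$ and $u_i^2<M^2/4$, which is the first alternative.

If $u_i<0$, exchange the two markets. This replaces $(u,\mu,\alpha,\beta)$ by $(-u,-\mu,-\beta,-\alpha)$ and gives the second alternative. ∎

For the converse, we build markets in which, in each scenario, every agent either sells out or supplies nothing.

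**Lemma 3.3.** *Let $x,x'\ge0$ and $u=x'-x$, with $x_j=0$ whenever $u_j=0$. Take finitely many scenarios $\xi_k$ with probabilities $\pi_k>0$ and shocks $f_k$. Let $g_{jk}$ be nonzero numbers such that $S_k=\{j:g_{jk}>0\}$ is contained in $\operatorname{supp}u$. Suppose that*

$$
c_j:=\frac1{u_j}\sum_{k:\,j\in S_k}\pi_k\Big(f_k-u_j-\sum_{i\in S_k}u_i\Big)>0\qquad(j\in\operatorname{supp}u). \tag{3.3}
$$

*Then, for large $L$, there is a market with $\gamma\equiv1$ and $p_j(\xi_k)=Lg_{jk}$ in which the shock moves the equilibrium from $x$ to $x'$.*

*Suppose that $\operatorname{supp}u=\{1,\dots,n\}$ and that there are $n$ scenarios, with*

$$
k\in S_k\subseteq\{1,\dots,k\},\qquad u_k\Big(f_k-u_k-\sum_{i\in S_k}u_i\Big)>0 . \tag{3.4}
$$

*Then (3.3) holds for $\pi_k$ proportional to $\tau^k$, if $\tau>0$ is small.*

*Proof.* In scenario $k$, put $y_j=x_j$ and $\lambda_j=Lg_{jk}-x_j-\sum_{i\in S_k}x_i$ for $j\in S_k$. Put $y_j=\lambda_j=0$ for $j\notin S_k$. Define $y',\lambda'$ in the same way from $x'$ and $Lg_{jk}+f_k$. For large $L$, these solve the two second-stage systems.

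For $j\in\operatorname{supp}u$, definition (3.3) says that $\mathbb E[\lambda_j'-\lambda_j]=c_ju_j$. Put $a_j=\mathbb E[\lambda_j]-c_jx_j$. This is positive for large $L$, because $j$ lies in some $S_k$. Both first-stage conditions then hold with equality. For the other agents take $a_j=c_j=1$.

Under (3.4), the sum in (3.3) involves only $k\ge j$. Its term $k=j$ has the sign of $u_j$ and dominates as $\tau\downarrow0$. ∎

*Proof of Theorem 3.1.* (i) Apply Lemma 3.2 to $B=\operatorname{supp}u$ and number the resulting agent first. Remove it from $B$ and repeat. The numbering obtained satisfies (3.1).

(ii) If $u=0$, take one scenario with prohibitive supply costs. Otherwise number the agents as in (3.1), and put $\sigma_k=\operatorname{sign}u_k$. For $k\le n$, let

$$
S_k=\{k\}\cup\{j<k:\sigma_j\ne\sigma_k\}.
$$

Let $f_k=\beta$ if $\sigma_k=1$, and $f_k=\alpha$ otherwise. Then (3.4) is exactly (3.1).

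It remains to produce these sets with two factors. Put $z_k=3^k$ and

$$
p_0(\xi_k)=L(2z_k+1),\qquad \zeta(\xi_k)=\sigma_kz_k^2,\qquad h_j=L(z_j+\sigma_j\zeta/z_j)\quad(j\le n).
$$

Give the agents $j>n$ the constant supply cost $3^{n+2}L$, so that they lie in no $S_k$. For $j\le n$,

$$
g_{jk}=1+2z_k-z_j-\sigma_j\sigma_kz_k^2/z_j .
$$

If $\sigma_j=\sigma_k$, this equals $1-(z_k-z_j)^2/z_j$, which is positive for $j=k$ and negative otherwise. If $\sigma_j\ne\sigma_k$, it is positive for $j<k$, and it is at most $1-2z_j/9<0$ for $j>k$. Thus $g_{jk}>0$ exactly when $j\in S_k$, and Lemma 3.3 applies. ∎

**Remark 3.1.** Part (i) uses only (3.2) and the inequality $\mathbb E[\gamma u_j\mu_j]>0$ for $u_j\ne0$. These remain true for differentiable convex supply costs and differentiable strictly convex production costs. The upper bounds of Section 4 therefore hold for such costs too.

## 4. Amplification analysis

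We now optimize over the admissible vectors. We first treat the size of the response and then its direction.

### 4.1 Exact Lipschitz constants

Define

$$
K_1=\tfrac12,\quad K_2=\tfrac34,\quad K_3=1,\qquad K_{J+1}=\tfrac12K_J+K_{J-1}\quad(J\ge3).
$$

The map $r\mapsto\frac12+\frac1r$ sends $[\frac54,\frac43]$ into itself, so

$$
\tfrac54\le K_{J+1}/K_J\le\tfrac43\qquad(J\ge2). \tag{4.1}
$$

The recurrence gives $K_J=\Theta(\rho^J)$, where $\rho=(1+\sqrt{17})/4=1.2807\ldots$

A *chain* is a sequence of pairs of nonnegative numbers in which each step raises one entry by at most half of the other entry. A step is *full* if the increase is exactly one half of the other entry. Number an admissible vector as in (3.1), with its zero components last. Then

$$
M_k=\Big(\beta+\sum_{j\le k}u_j^-\Big)^+,\qquad m_k=\Big(\sum_{j\le k}u_j^+-\alpha\Big)^+ \tag{4.2}
$$

is a chain.

Conversely, fix $\theta\in(0,1)$ and choose successively

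$$
u_k=\tfrac\theta2M_{k-1}\qquad\text{or}\qquad u_k=-\tfrac\theta2m_{k-1}. \tag{4.3}
$$

Every vector obtained in this way is admissible. For $[\alpha,\beta]=[-1,1]$, letting $\theta\uparrow1$ approximates any chain of full steps from $(1,1)$.

**Lemma 4.1.** *Suppose that the first pair $(M,m)$ of a chain satisfies $M+m\le2$, $2M+m\le3$ and $M+2m\le3$. After $n\ge1$ steps, both entries are at most $2K_{n+1}$. From $(1,1)$, this value is reached by $n-1$ alternating full steps followed by a full step on the entry raised last (either entry if $n=1$).*

*Proof.* We show by induction that, after $k$ steps,

$$
M+m\le2K_{k+3},\qquad \max\{2M+m,\ M+2m\}\le4K_{k+2}. \tag{4.4}
$$

For $k=0$ this is the hypothesis. By symmetry, we may assume that the next pair is $(M,\tilde m)$ with $\tilde m\le m+M/2$. Then

$$
\begin{aligned}
M+\tilde m&\le\tfrac12(M+m)+\tfrac12(2M+m)\le K_{k+3}+2K_{k+2}=2K_{k+4},\\
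M+2\tilde m&\le2(M+m)\le4K_{k+3},\\
2M+\tilde m&\le\tfrac54(2M+m)\le5K_{k+2}\le4K_{k+3},
\end{aligned}
$$

where the last inequality is (4.1). This proves (4.4). Applying it with $k=n-1$, we see that one more step gives entries at most $\max\{M+m/2,\ m+M/2\}\le2K_{n+1}$.

Along alternating full steps from $(1,1)$, the first two lines of the display are equalities. After $n-1$ steps the entry raised last, say $M$, therefore satisfies $2M+m=4K_{n+1}$. A full step raises it to $2K_{n+1}$. ∎

**Theorem 4.1.** *Let $|f|\le\delta$. For every market and every $\epsilon\ge0$:*

*(i) $\|x'-x\|_\infty\le K_J\,\delta$;*

*(ii) the price changes by at most $2K_{J+1}\,\gamma\,\delta$ almost surely;*

*(iii) if $X,X'>0$, then*

$$
\tfrac12\|s'-s\|_1\le(2K_{J+1}-1)\,\frac{\delta}{\max\{X,X'\}} .
$$

*The constants in (i) and (ii) are best possible for every $J$, and the constant in (iii) is best possible for $J\ge3$. In fact, let $J\ge3$ and $r>1/(2K_{J+1}-1)$. Then there are a market and a shock with $|f|\le rX$ such that $X,X'>0$ and no agent produces both before and after the shock.*

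*Proof.* Since (3.1) is homogeneous, we may take $\delta=1$. The chain (4.2) then starts at $(1,1)$. By Lemma 4.1 and $2K_1=1$, we have $M_k,m_k\le2K_{k+1}$ for all $k\ge0$. So (3.1) gives $|u_k|\le K_k\le K_J$, which is (i).

If $R\ge0$, Lemma 3.1(c) gives $R\le1+\sum_ju_j^-=M_J$. The case $R<0$ is symmetric. This proves (ii).

For (iii), assume by symmetry that $X\ge X'$. Then $s_j-s_j'\le(x_j-x_j')/X$, and so

$$
\tfrac12\|s'-s\|_1=\sum_j(s_j-s_j')^+\le\frac{\sum_ju_j^-}X=\frac{M_J-1}X .
$$

For sharpness, we approximate the extremal chain of Lemma 4.1 by (4.3) and apply Theorem 3.1(ii). After $J-1$ steps, $M_{J-1}$ is arbitrarily close to $2K_J$. The last agent can then have $u_J$ arbitrarily close to $K_J$.

After $J$ steps, $M_J$ is arbitrarily close to $2K_{J+1}$. For (ii), add a scenario with $S=\{j:u_j<0\}$ and $f=1$, whose probability is so small that (3.3) persists. In this scenario $R=M_J$.

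For (iii), take $x=u^-$ and $x'=u^+$. Both signs occur in $u$ when $J\ge3$. The vectors $s$ and $s'$ then have disjoint supports, and $X=M_J-1$. ∎

Some rounded values are listed below.

| $J$ | 3 | 4 | 5 | 10 | 15 | 30 |
|---|---|---|---|---|---|---|
| production, $K_J$ | 1 | 1.25 | 1.625 | 5.57 | 19.2 | 786 |
| market share, $2K_{J+1}-1$ | 1.5 | 2.25 | 3.125 | 13.3 | 48.2 | 2012 |

Shocks to individual supply costs have the same growth rate.

**Proposition 4.1.** *If each $p_j$ is replaced by $p_j+\gamma f_j$ with $|f_j|\le\delta$, then $\|x'-x\|_\infty\le4K_J\delta$.*

*Proof.* It suffices to prove the conclusion of Lemma 3.2 with $\beta=-\alpha=4\delta$. This is immediate unless $|u_j|\ge2\delta$ for all $j\in B$, which we now assume.

Put $V=\sum_jv_j$. Lemma 3.1 holds with $R$ replaced by $R_j=f_j-V$. Fix a scenario with $\sum_{j\in B}u_j\mu_j>0$, and assume by symmetry that $V\le0$ there. Let $B_+=\{i\in B:u_i\mu_i>0\}$, which is nonempty.

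For $i\in B_+$, part (b) gives $|R_i|>2\delta$. Since $R_i\ge-\delta$, it follows that $R_i>v_i\ge u_i\ge2\delta$. Hence $r=-V-\delta$ is positive, and $r\le R_j\le r+2\delta$ for all $j$.

By (a), we have $u_i\mu_i\le v_ir-v_i(v_i-2\delta)$ for $i\in B_+$. For $j\in B\setminus B_+$ we have $u_j\mu_j\le v_jr$: this is clear if $v_j\ge0$, and it follows from (a) otherwise. With $N=\sum_{j\notin B}u_j^-$, part (c) gives $\sum_{j\in B}v_j\le N-r$. Summing over $B$, we find for $i\in B_+$ that

$$
(u_i-2\delta)^2\le v_i(v_i-2\delta)<r(N-r)\le N^2/4 .
$$

Thus $2u_i<4\delta+N$. ∎

### 4.2 Direction of the response

Without uncertainty, higher demand never lowers production in this model (see Theorem 5.1). Under uncertainty, the answer depends on the number of agents.

**Theorem 4.2.**

*(i) A nonnegative shock can lower total production if and only if $J\ge4$.*

*(ii) A positive uniform shock can lower the production of some agent if and only if $J\ge4$.*

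*(iii) A positive uniform shock can lower total production if and only if $J\ge9$. More precisely, for $f\equiv1$ and $J\ge8$, the infimum of $X'-X$ over all markets is $2-2K_{J-5}$.*

*Proof.* By scaling, take $\beta=1$, with $\alpha=0$ in (i) and $\alpha=1$ in (ii) and (iii). Appending zero components preserves admissibility. It therefore suffices to prove the lower bounds on $X'-X$ for $J=3$ in (i) and for $J\ge8$ in (iii).

For these bounds we may assume that some component of $u$ is negative. Then $m_J=\sum_ju_j^+-\alpha>0$, and each step raises $M$ by at most $m_J/2$. Therefore

$$
X'-X=\alpha+\beta+m_J-M_J\ge\alpha+\beta-M_{J-2}. \tag{4.5}
$$

(i) The first component in (3.1) must be positive, so $M_1=1$. For $J=3$, inequality (4.5) gives $X'\ge X$. For $J=4$, the vector $(0.4,-0.15,-0.15,-0.15)$ is admissible and has negative sum.

(ii) The components before the first negative one are each smaller than $\frac12$, and their sum must exceed $1$. So there are at least three of them. Conversely, $(0.4,0.4,0.4,-0.05)$ is admissible.

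(iii) By the argument for (ii), $(M_3,m_3)\le(1,\frac12)$. Hence $(M_4,m_4)$ is at most $(1,1)$ or at most $(\frac54,\frac12)$. In both cases Lemma 4.1 applies from this pair onwards, and it gives $M_{J-2}\le2K_{J-5}$. Now (4.5) gives the lower bound.

To approach the bound, use (4.3) with $\theta\uparrow1$. Four positive components lead to $(1,1)$. The next $J-6$ steps bring $M$ to $2K_{J-5}$. Two final negative components then give equality in (4.5) in the limit.

Finally, $2-2K_{J-5}$ is zero for $J=8$ and negative for $J\ge9$. ∎

**Example 4.1.** Take nine agents, $\gamma\equiv1$ and $f\equiv100$. For $k\le4$, let $S_k=\{k\}$, $\pi_k=50/205$ and $u_k=45$. For $5\le k\le9$, let $S_k=\{1,2,3,4,k\}$, $\pi_k=1/205$ and $u_k=-38$. Formula (3.3) gives $c_j=13/1845$ for $j\le4$ and $c_j=2/3895$ for $j\ge5$. Thus a subsidy of 100 per unit sold lowers total production by 10, although sales rise in every scenario.

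## 5. Restricted uncertainty and the crude oil market

The model does not imply stable market shares by itself. In this section we identify additional assumptions that do.

### 5.1 Supply costs with a common random part

**Theorem 5.1.** *Let $\epsilon=0$, and suppose that*

$$
h_j(\xi)=h_0(\xi)+\eta_j\gamma(\xi)\qquad(j\in\mathcal J) \tag{5.1}
$$

*for some function $h_0$ and constants $\eta_j$. If $|f|\le\delta$, then*

$$
\|x'-x\|_\infty\le(1-2^{-J})\delta,\qquad |X'-X|\le(1-2^{-J})\delta,
$$

*and both constants are best possible in this class. If $X,X'>0$, each market share changes by at most $2\delta/\max\{X,X'\}$. A nonnegative shock never lowers total production, and a positive uniform shock lowers no agent's production.*

The proof is in the Appendix. It rests on the fact that, under (5.1), the events on which the agents sell out are nested.

Condition (5.1) holds if the supply costs are equal, whatever the joint law of $p_0$ and $\gamma$. It also holds if only $p_0$ is random.

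The oil scenarios described in [10] are generated from a random benchmark price and a random slope. With equal supply costs and fixed production costs, Theorem 5.1 guarantees stable shares for such scenarios. With unequal supply costs, these two factors already allow exponential amplification of production.

**Proposition 5.1.** *For every $J$ there is a market with constant supply costs $h_j$ in which the uniform shock $f\equiv1$ gives*

$$
\|x'-x\|_\infty>\tfrac13\,2^{\lfloor(J-1)/30\rfloor}.
$$

The construction is given in the Appendix.

### 5.2 Sample average approximation

Our extremal markets have rare scenarios and nearly linear production costs. For a constant slope, both features are necessary. Part (i) below is a standard monotonicity estimate. Part (ii) shows that its exponent is attained with only logarithmically many agents.

**Theorem 5.2.** *Suppose that $\gamma$ is constant and that there are $\nu$ equally likely scenarios.*

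*(i) If $|f|\le\delta$, then for every $J$ and every $\epsilon\ge0$,*

$$
|u_j|\le\frac{\delta}{2\sqrt{c_j/\gamma+1/\nu}}\le\frac{\sqrt\nu}2\,\delta .
$$

*(ii) For every $\eta>0$ there is a constant $C$ such that, for all large $\nu$, some such market with $J\le C\log\nu$ and some shock with $0\le f\le1$ have $\|u\|_\infty\ge\nu^{1/2-\eta}$.*

*Proof.* (i) Summing Lemma 3.1(a) over all agents gives

$$
\sum_i(u_i\mu_i+v_i^2)\le R(f-R)\le\delta^2/4 .
$$

Taking expectations, we get $(c_j/\gamma)u_j^2+\mathbb E[v_j^2]\le\delta^2/4$. If $u_j\ne0$, then $u_j\mu_j>0$ in some scenario, and there $|v_j|\ge|u_j|$ by Lemma 3.1(b). So $\mathbb E[v_j^2]\ge u_j^2/\nu$, and (i) follows.

(ii) Fix an integer $n\ge5$ with $\log2/\log n<\eta$. Let $H$ be the largest integer with $2n^{2H+1}\le\nu$. Take layers $t=0,\dots,H$ of $n$ agents each, and give every agent of layer $t$ the response $b_t=\frac14(-n/4)^t$.

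For each agent of layer $t$, create $n^{2(H-t)}$ scenarios. Their set $S$ consists of that agent and, if $t\ge1$, all of layer $t-1$. Their shock is $1$ if $t=0$, and $0$ otherwise. This uses at most $2n^{2H+1}$ scenarios. In the remaining ones take $S=\emptyset$ and $f=0$.

In a scenario of layer $t$ we have $f-\sum_{i\in S}u_i=3b_t$. For an agent of layer $t<H$, formula (3.3) therefore gives

$$
\nu c_j=n^{2(H-t)}\Big(2-\frac1n\Big(\frac{3n}4+1\Big)\Big)>0 .
$$

For $t=H$ it gives $\nu c_j=2$. So Lemma 3.3 applies, with $x=u^-$ and $g_{jk}=\pm1$. Finally,

$$
|b_H|=\tfrac14\,(n^{2H})^{1/2-\log2/\log n},\qquad n^{2H}>\frac{\nu}{2n^3},\qquad J=n(H+1),
$$

which proves (ii). ∎

For $\nu=1$, part (i) gives the deterministic bound $\frac12$.

## 6. Conclusion

We have characterized the responses of the two-stage stochastic Cournot-Nash equilibrium to a bounded demand shock. The characterization yields the best Lipschitz constants for production, price and market share, each of order $((1+\sqrt{17})/4)^J$. It also yields the least numbers of agents for which higher demand lowers production.

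These are worst-case results, and they do not suggest that the actual oil market is unstable. They show that an explanation of stable shares needs an assumption beyond equilibrium, such as (5.1) or sufficient curvature of the production costs. For constant unequal supply costs and a random slope, we have shown only that the growth rate per agent lies between $2^{1/30}$ and $(1+\sqrt{17})/4$. Its exact value remains open.

## Appendix

### Proof of Theorem 5.1

Let $x(t)$ be the equilibrium production for the shock $tf$, where $0\le t\le1$. It exists by Proposition 2.1 and is Lipschitz in $t$ by Theorem 4.1. Fix $t\in(0,1)$ at which the derivative $w=\dot x(t)$ exists. Note that $w_j=0$ if $x_j(t)=0$.

*Step 1: the derivative system.* Put $Q=(p_0-h_0)/\gamma+tf-T$ and $z_j=\eta_j+x_j$. By (2.2),

$$
Q+\sum_j\big[(Q-\eta_j)^+-(Q-z_j)^+\big]=(p_0-h_0)/\gamma+tf, \tag{A.1}
$$

and $\lambda_j=\gamma(Q-z_j)^+$ whenever $x_j>0$.

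For each $\xi$, equation (A.1) defines $Q$ as a piecewise affine function of $(t,x)\in\mathbb R\times\mathbb R_+^J$. It satisfies $|\Delta Q|\le\delta|\Delta t|+\|\Delta x\|_1$. Hence the right derivative $\dot Q$ along the path exists, and the difference quotients are bounded uniformly in $\xi$.

Let $\succ$ be the strict lexicographic order, and define the events

$$
A_j=\{(Q,\dot Q)\succ(z_j,w_j)\}\ \subseteq\ E_j=\{(Q,\dot Q)\succ(\eta_j,0)\}.
$$

The right derivative of $(Q-z_j)^+$ is $(\dot Q-w_j)\mathbf 1_{A_j}$, and that of $(Q-\eta_j)^+$ is $\dot Q\mathbf 1_{E_j}$. With $\kappa=\sum_j\mathbf 1_{E_j\setminus A_j}$, differentiation of (A.1) gives

$$
(1+\kappa)\dot Q=f-\sum_jw_j\mathbf 1_{A_j}.
$$

If $w_j\ne0$, then $x_j>0$ near $t$, so the first-stage condition is an equality there. By dominated convergence,

$$
D_jw_j=\mathbb E[\gamma\dot Q\mathbf 1_{A_j}],\qquad\text{where }D_j=c_j+\mathbb E[\gamma\mathbf 1_{A_j}].
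$$

*Step 2: elimination.* The order $\succ$ is total and the pairs $(z_j,w_j)$ are deterministic, so the events $A_j$ are nested. Number the agents with $w_j\ne0$ as $1,\dots,n$, with $A_1\supseteq\dots\supseteq A_n$. Put $A_{n+1}=\emptyset$, $W_0=0$ and $W_j=w_1+\dots+w_j$. Let $\omega$ be the measure with density $\gamma/(1+\kappa)$ with respect to the law of $\xi$. Then $\omega(A_j)<D_j$, and

$$
D_jw_j=\sum_{i=j}^n\int_{A_i\setminus A_{i+1}}(f-W_i)\,d\omega .
$$

Let $\alpha\le f\le\beta$. We claim that

$$
D_jw_j=b_j(g_j-W_j)\quad\text{for some }b_j\in[0,\omega(A_j)]\text{ and }g_j\in[\alpha,\beta]. \tag{A.2}
$$

This is clear for $j=n$. If it holds for $j$, then

$$
w_j=\theta_j(g_j-W_{j-1}),\qquad \theta_j=\frac{b_j}{D_j+b_j}\in[0,\tfrac12). \tag{A.3}
$$

For $j\ge2$, it follows that

$$
D_{j-1}w_{j-1}=\int_{A_{j-1}\setminus A_j}(f-W_{j-1})\,d\omega+b_j(1-\theta_j)(g_j-W_{j-1}).
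$$

This is (A.2) for $j-1$, with $b_{j-1}=\omega(A_{j-1}\setminus A_j)+b_j(1-\theta_j)$ and with $g_{j-1}$ a weighted mean of $f$ and $g_j$. The claim follows by downward induction.

*Step 3: the bounds.* By (A.3), $W_j=(1-\theta_j)W_{j-1}+\theta_jg_j$. Taking $\beta=-\alpha=\delta$, we obtain by induction

$$
|W_j|\le(1-2^{-j})\delta,\qquad |w_j|\le\tfrac12(\delta+|W_{j-1}|)\le(1-2^{-j})\delta .
$$

If $f\ge0$, we may take $\alpha=0$, and then $W_n\ge0$. If $f\equiv\delta$, we may take $\alpha=\beta=\delta$, and then every $w_j\ge0$. Integration over $t$ proves the statements on production.

The bound on shares follows from

$$
s_j'-s_j=\frac{u_j-s_j(X'-X)}{X'}
$$

and from the same identity with the two markets exchanged.

*Step 4: sharpness.* Apply Lemma 3.3 with $g_{jk}=k-j+\frac12$, so that $S_k=\{1,\dots,k\}$. Here $\gamma\equiv1$, $p_0(\xi_k)=L(k+\frac12)$ and $h_j=Lj$, so (5.1) holds. For $\theta\in(0,1)$ and $f_k=\pm1$, put

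$$
u_k=\tfrac\theta2\Big(f_k-\sum_{j<k}u_j\Big).
$$

These numbers are nonzero and satisfy (3.4). Let $\theta\uparrow1$. For $f=(1,\dots,1)$, we get $\sum_ju_j\to1-2^{-J}$. For $f=(-1,\dots,-1,1)$, we get $u_J\to1-2^{-J}$. ∎

### Proof of Proposition 5.1

Write each $k\in\mathcal J$ as $k=30t+i$ with $t\ge0$ and $1\le i\le30$, and call $t$ the block of $k$. Put

$$
d_k=7^{30t-i},\qquad x_k=Ld_k,\qquad h_k=Lk .
$$

There are $J$ scenarios. Scenario $k$ has slope $\gamma_k=1/(4d_k)$ and probability $\pi_k$ proportional to $\tau^k$. We give it the price $P_k=L(k+\frac12)$ by setting

$$
y_j=\operatorname{mid}\big(0,\ (P_k-h_j)/\gamma_k,\ x_j\big),\qquad p_0(\xi_k)=P_k+\gamma_k\sum_jy_j .
$$

Compare $P_k-h_j=L(k-j+\frac12)$ with $0$ and with $\gamma_kx_j=Ld_j/(4d_k)$. In scenario $k$ there are three cases.

- Agents $j>k$ supply nothing.
- Agent $k$ and all agents of earlier blocks sell out, since $d_j\le d_k$. Call this set $S_k$. Agent $k$ has multiplier $L/4$.
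- The $i-1$ earlier agents of the same block have $0<y_j<x_j$, since $7^q/4>q+\frac12$ for $q\ge1$.

All these comparisons are strict, with margins proportional to $L$.

The sum $\sum_{i=1}^{30}1/(i+1)=3.027\ldots$ lies between $3$ and $4$. Let $\theta\in(\frac34,1)$ be $3$ divided by this sum, and define

$$
u_k=\frac{\theta(-2)^t}{i+1},\qquad R_k=\frac{1-\sum_{j\in S_k}u_j}{i}=\frac{(-2)^t-u_k}{i}.
$$

The last equality holds because a complete block $t'$ has sum $3(-2)^{t'}$.

The numbers $u_k$, $R_k$ and $\gamma_k$ do not depend on $L$. For large $L$, the second stage with production $x'=x+u$ and shock $f\equiv1$ therefore has the same three cases. In scenario $k$, each interior supply changes by $R_k$, and the multiplier of $j\in S_k$ changes by $\gamma_k(R_k-u_j)$.

Put $c_k=\mathbb E[\lambda_k'-\lambda_k]/u_k$ and $a_k=\mathbb E[\lambda_k]-c_kx_k$. Then both first-stage conditions hold with equality, and it remains to check that $c_k,a_k>0$. Agent $k$ sells out only in scenarios numbered $k$ or higher. Hence, as $\tau\downarrow0$,

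$$
\frac{c_k}{\pi_k\gamma_k}\ \longrightarrow\ \frac{R_k-u_k}{u_k}=\frac{i+1}i\Big(\frac1\theta-1\Big)\in(0,1).
$$

For small $\tau$ we therefore have $c_k>0$ and $c_kx_k<\pi_kL/4\le\mathbb E[\lambda_k]$, so $a_k>0$.

Finally, $|u_{30t+1}|=\theta\,2^{t-1}>2^t/3$ for $t=\lfloor(J-1)/30\rfloor$. ∎
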